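# Integrating Budgeted Tree Search and Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-efficient model-based reinforcement learning relies on planners that solve optimistic models to a guaranteed accuracy, which in large state spaces can take time exponential in the horizon. The planners used in practice, such as UCT, stop after a fixed number of simulator calls and guarantee nothing. We show that such a guarantee is unnecessary. Take any KWIK model learner, and any tree search with budget $N$ whose nodes keep their own statistics. We build an agent that, on all but a bounded number of steps, acts almost exactly as the search would on a model that is $\eta$-accurate for every policy. The bound does not depend on $N$, and the computation per step is polynomial in the running time of the search. Thus, whenever tree search plans well on all accurate models of an environment, that environment can be learned with polynomial overhead. Optimistic exploration does not achieve this, even for UCT. We also prove two limits: the accurate model cannot be replaced by the exact one, and the overhead must grow exponentially in the number of bits that a search node receives from its parent.

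## Introduction

A model-based reinforcement-learning (RL) agent learns a simulator and plans with it. Walsh, Goschin, and Littman (2010) showed how to do both without depending on the number of states. They placed a sample-based planner inside the KWIK-Rmax algorithm and proved sample efficiency, provided that the planner is near-optimal on every model it is given. They showed that Sparse Sampling (SS) and their own Forward Search Sparse Sampling (FSSS) qualify when run to completion, and that UCT does not.

Any planner that qualifies needs exponentially many calls in the worst case (Kearns, Mansour, and Ng 2002). Practitioners therefore cut the search off early and rely on the environment being easier than the worst case. Walsh et al. did so in their planning experiment, as do systems such as MuZero (Schrittwieser et al. 2020). Suppose that such a search works well when it has a good simulator. Can an agent that must learn the simulator do equally well, with few real samples and comparable computation?

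The obvious approaches fail. Optimism changes the model, and a heuristic search may do badly on the changed model. Deciding whether unknown transitions are reachable is a general planning problem. Visiting the unknown transitions that the search encounters is not enough either. A search with $N$ simulator calls sees events of probability $1/N$, and by resampling outcomes it can see exponentially rare ones. The agent cannot wait for these to happen.

This paper answers the question positively for every tree search whose nodes keep their own statistics, including the tree versions of UCT, FSSS and SS at any budget. We (1) define what it means to match a planner that has no guarantee, and show that KWIK-Rmax fails to match UCT; (2) derive an exploration policy from the planner's own executions, and obtain an agent with polynomial computational overhead and sample complexity independent of the budget; and (3) prove that neither the accuracy tolerance nor the restriction on the search can be removed.

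## Learning Accurate Models

We first fix the learning setting and our notion of model accuracy. All distances between distributions are in total variation.

### Model-Based RL and KWIK Learners

The environment is a Markov decision process (MDP) with finite state and action sets $S$ and $A$ and discount $\gamma<1$. Action $a$ in state $s$ produces an *outcome* $y=(r,s')\sim T(\cdot\mid s,a)$, where the reward $r$ lies in a finite subset of $[0,1]$. The agent follows a single trajectory without resets.

Let $\mathcal F_t$ denote the agent's experience up to state $s_t$, and let $V_t=\mathbb E[\sum_{i\ge0}\gamma^ir_{t+i}\mid\mathcal F_t]$. The agent is *PAC-MDP* if, with high probability, $V_t<V^*(s_t)-\epsilon$ on only polynomially many steps (Strehl, Li, and Littman 2009).

We use the KWIK guarantee of Li, Littman, and Walsh (2008), in the form needed when a planner may query the learner anywhere.

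**Definition 1.** *At any time, a **KWIK learner** assigns to each state–action pair either a distribution over outcomes, from which it can sample, or the answer $\perp$. It changes only when updated with a real outcome at a pair where it answers $\perp$. It has bound $B(\epsilon_T,\delta)$ if, however these pairs are chosen, with probability at least $1-\delta$ there are at most $B(\epsilon_T,\delta)$ updates and all its distributions are at all times within $\epsilon_T$ of the true ones.*

For many compact representations, including dynamic Bayesian networks of bounded in-degree, $B$ is polynomial in the size of the representation.

### Look-Ahead Models

Fix a current state $s$ and a depth $H$. A *history* is a sequence $h=(a_1,y_1,\dots,a_j,y_j)$ with $0\le j\le H$, and $h_i$ is its prefix of length $i$. An *edge* is a pair $z=(h,a)$ with $j<H$.

A *policy* $\pi$ assigns an action distribution to each history. A *look-ahead model* $q$ assigns an outcome distribution to each edge, so it is an MDP whose states are histories. For $z=(h,a)$, write

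$$\pi(z)=\pi(a\mid h)\prod_{i=1}^j\pi(a_i\mid h_{i-1}),\qquad q(z)=\prod_{i=1}^jq(y_i\mid h_{i-1},a_i).$$

Then $\pi(z)q(z)$ is the probability that $\pi$, run in $q$, takes the edge $z$.

We call $q$ **$\eta$-accurate** at $s$ if, for every policy, the law of the $H$-step history under $q$ is within $\eta$ of its law in the true environment started at $s$. This is the kind of guarantee that reward-free exploration seeks (Jin et al. 2020). Telling such a model from the truth takes $\Omega(1/\eta)$ real trajectories.

## Tree-Search Planners

Our definition restricts how a planner passes information around its tree. It places no condition on the quality of the planner's decisions.

**Definition 2.** *A **tree-search planner** of depth $H$ grows a tree of nodes. Each node has a history and a private memory, initially blank. The root has the empty history and is called once. The node in control runs a fixed randomized program that can read $s$, its history $h$, its memory, and the argument of the current call. It may:*

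- *query the model at an edge $(h,a)$, which returns an outcome $y$ and creates a child with history $hay$;*
- *call one of its children with an argument and receive any message in return;*
- *return any message to its parent.*

*The root's message is the chosen action. The planner has **budget** $N$ and **time** $\tau$ if, whatever the answers, it makes at most $N$ queries and runs for time at most $\tau$. It has **$K$ instruction streams** if there is a fixed list of $K$ sequences such that the successive arguments received by any node always form a prefix of one of them.*

We take $\tau$ to cover the cost of the learner's answers and of one learner update. The planner's state can be copied in time $O(\tau)$.

The tree versions of the standard planners pass no arguments beyond the child's own history, so they have $K=1$. A UCT node (Kocsis and Szepesvári 2006) picks an action from its own statistics, queries it, calls its oldest child with that action and outcome, and reports the return. An FSSS node calls the child with the widest bounds under its most promising action, and reports its own bounds. An SS node calls each child once.

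Fixed policy priors and value heuristics keep $K=1$. Passing one $b$-bit argument to each node gives $K=2^b$. Transposition tables, which share memory between branches, are not covered.

### The Value of a Planner

A learned model is never exact, so we measure a planner by what it achieves on accurate models.

**Definition 3.** *Let $\mathcal D_\eta(s)$ be the set of action distributions that the planner produces at $s$ on $\eta$-accurate models. The planner's **$\eta$-value** $W_\eta$ is the unique bounded solution of*

$$W_\eta(s)=\inf_{\lambda\in\mathcal D_\eta(s)}\ \sum_a\lambda(a)\,\mathbb E_{(r,s')\sim T(\cdot\mid s,a)}\big[r+\gamma W_\eta(s')\big].$$

This is the real return of replanning at every step, when the model for each call is $\eta$-accurate and fixed before the call begins. In particular, $W_0$ is the planner's return with the true simulator. Two examples show how $W_\eta$ behaves.

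First, suppose the planner's expected $H$-step suboptimality is at most $\epsilon'$ on every model, as for SS or FSSS run to completion. An $\eta$-accurate model changes the optimal $H$-step action values by at most $\eta/(1-\gamma)$. Hence

$$W_\eta\ge V^*-\frac{\epsilon'}{1-\gamma}-\frac{2\eta+\gamma^H}{(1-\gamma)^2}. \tag{1}$$

Second, each of UCT's $N/H$ trials is, given the earlier trials, one run of a policy. Coupling the trials one at a time gives

$$W_\eta\ge W_0-\frac{(N/H)\,\eta}{(1-\gamma)^2}. \tag{2}$$

### A Negative Case for Optimism

KWIK-Rmax gives every unknown edge the value $1/(1-\gamma)$ and follows the planner. This can distract a budgeted search without ever attracting the agent.

**Proposition 1.** *There are an MDP, a learner with $B=1$, and a budget for UCT such that KWIK-Rmax has $V_t<W_\eta(s_t)-1/16$ on infinitely many steps, for every $\eta\le1/1536$.*

*Proof.* The MDP is deterministic, with $\gamma=1/2$ and actions $0$ and $1$. Every path from $s_0$ returns there after exactly ten steps. Apart from the following choices, both actions advance along a chain and pay nothing.

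- At $s_0$, action $0$ pays $3/64$ and enters a chain. Action $1$ leads to $s_1$.
- At $s_1$, action $0$ enters a chain that reaches $s_\perp$ six steps after $s_0$. Action $1$ leads to $s_2$.
- At $s_2$, action $0$ pays $4/64$ and action $1$ pays $44/64$.

The learner knows everything except whether $s_\perp$ pays $0$ or $1$. In fact it pays $0$. In units of $1/64$, the paths $0$, $10$, $110$ and $111$ have returns $3$, $0$, $1$ and $11$. Optimism raises the return of $10$ to $2$.

Run UCT with depth $8$ and six trials. It tries untried actions in order, otherwise maximizes the mean plus $\sqrt{2\ln n/n_a}$, and outputs the root action with the best mean. At root counts $(2,1)$ and $(3,2)$ the two bonuses differ by more than $0.23>11/64$. So each root action receives three trials.

On the true model, the trials of action $1$ return $0,1,11$, with mean $4>3$. UCT also outputs $1$ when started at $s_1$ or $s_2$. Thus $W_0(s_0)\ge11/64$, and (2) gives $W_\eta(s_0)\ge10/64$.

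On the optimistic model, those trials return $2,1,2$, with mean below $3$. The agent takes action $0$ at $s_0$ forever and never visits $s_\perp$. Its value at $s_0$ is below $4/64$. □

## Scouting the Search Tree

We now build an exploration policy, the *scout*. Either the scout reaches an unknown edge with probability above a threshold independent of $N$, or the unknown edges that the planner queries will turn out to be harmless.

Fix $s$ and the state of the learner. An edge is *unknown* if the learner answers $\perp$ at its last state and action. Let $p$ be the look-ahead model that uses the learner's distributions on known edges and a zero-reward self-loop on unknown ones. A history is *clean* if it contains no unknown edge. The *frontier* $U$ is the set of unknown edges $(h,a)$ with $h$ clean.

A trajectory takes at most one frontier edge, so

$$\sum_{z\in U}\pi(z)q(z)\le1\quad\text{for every policy }\pi\text{ and model }q. \tag{3}$$

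For $G\subseteq U$, let $\operatorname{reach}(G)=\max_\pi\sum_{z\in G}\pi(z)p(z)$. Let $U_{h,a}$ be the set of frontier edges that equal or extend $(h,a)$. Given $\eta,\xi\in(0,1)$, set

$$R=\frac{4H|A|KN^3}{\xi},\qquad n=\lceil4H^3R\rceil,\qquad C=\frac{16N}{\eta\xi},$$

$$m=\frac{8H}{\eta},\qquad\beta=\frac{\eta^2}{32H},\qquad k=\lceil\log_mC\rceil.$$

### Following the Search

We first need a policy that goes where the planner looks. Rerunning the planner until its tree contains the agent's real history could take exponential time. We use a particle filter whose particles are partial runs of the planner.

A *snapshot* is the planner's complete state just after a node is created, with that node marked. The snapshot $X_0$ is the initial state with the root marked. To *continue* a snapshot is to run it to the end, with fresh coins and with answers drawn from $p$.

Let $\mu_X(D)$ be the expected number of queries in the edge set $D$ made by the marked node and its descendants when $X$ is continued. Write $\mu=\mu_{X_0}$. Let $\nu(h)$ be the expected number of nodes with history $h$ in a run on $p$. Then $\sum_h\nu(h)\le N+1\le2N$.

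**Algorithm 1** Follow$(h)$, for clean $h=(a_1,y_1,\dots,a_j,y_j)$ with $j<H$

1. Let $\mathcal P_0=\{X_0\}$.
2. For $i=0,\dots,j-1$, build a multiset $\mathcal P_{i+1}$ by repeating the following $n$ times independently.
   - Draw a snapshot uniformly from $\mathcal P_i$ and continue it.
   - Whenever its marked node is about to query action $a_{i+1}$, make a copy. Answer the copy's query with $y_{i+1}$, mark the new child, and add the copy to $\mathcal P_{i+1}$. The original goes on with an answer from $p$.
3. Continue $n$ independent uniform draws from $\mathcal P_j$. Let $c_a$ be the total number of queries in $U_{h,a}$ made in their marked subtrees.
4. Return $a$ with probability proportional to $c_a$. If some $\mathcal P_i$ is empty or all the counts are zero, return a fixed action.

Let $\pi_0(\cdot\mid h)$ be the law of the output. Every call starts afresh, so $\pi_0$ is a policy. The filter works because the rest of the planner has limited influence on a subtree.

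**Proposition 2.** *For every history $h$ there is a measure $\bar\mu_h$ on edges, of total mass at most $KN$, such that $\mu_X\le\bar\mu_h$ for every snapshot $X$ whose marked node has history $h$.*

*Proof.* Give the marked subtree its own random tape $\omega$, which supplies its coins and its model samples. The subtree's behavior is determined by $h$, $\omega$, and the arguments that the marked node receives.

For each of the $K$ streams, feed that stream to a fresh node with history $h$ and tape $\omega$, and record the first $N$ queries of its subtree, or all of them if there are fewer. These records do not depend on $X$. In a continuation of $X$, the subtree's queries form an initial segment of one record. Let $\bar\mu_h(z)$ be the expected total number of occurrences of $z$ in the records. □

**Proposition 3.** *There are a look-ahead model $q$ and a set $E\subseteq U$ with $\mu(E)\le\xi/2$ such that*

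$$\mu(z)\le2N\,\pi_0(z)\,q(z)\qquad\text{for all }z\in U\setminus E.$$

*Proof.* For clean $h$, put $u(h,a)=\mu(U_{h,a})$ and $u(h)=\sum_au(h,a)$, with $u(h)=0$ at length $H$. For an edge $(h,a)$ with $h$ clean and of length $j$, write $p_i=p(y_i\mid h_{i-1},a_i)$ and define

$$b_i=Np_{i+1}\,\bar\mu_{h_{i+1}}(U_{h,a})\quad(i<j),\qquad b_j=N,\qquad\Lambda(h,a)=\sum_{i=0}^j\nu(h_i)\,b_i.$$

Call the edge *regular* if $\Lambda(h,a)\le R\,u(h,a)$. Let $E$ be the union of the sets $U_{h,a}$ over irregular edges.

*Irregular edges carry little mass.* Fix $i\le j$, and sum $\nu(h_i)b_i$ over the edges whose clean history has length $j$. The sets $U_{h,a}$ for these edges are disjoint.

If $i<j$, summing $\bar\mu_{h_{i+1}}(U_{h,a})$ with $h_{i+1}$ fixed gives at most $KN$. Summing $p_{i+1}$ over $a_{i+1}$ and $y_{i+1}$ then gives at most $|A|$. So the sum is at most $|A|KN^2\sum_{|h'|=i}\nu(h')$. This bound also holds for $i=j$.

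Summing over $i$ and $j$ gives $\sum\Lambda(h,a)\le2H|A|KN^3=R\xi/2$. An irregular edge has $u<\Lambda/R$, so $\mu(E)\le\xi/2$.

*The filter is unbiased.* Fix a regular edge $(h,a)$ with $u:=u(h,a)>0$, and let $D=U_{h,a}$. All the $p_i$ are then positive. In a run of Follow$(h)$, define

$$Z_0=1,\qquad Z_{i+1}=\frac{Z_i\,p_{i+1}|\mathcal P_{i+1}|}{n}\quad(i<j),$$

$$M_i=\frac{Z_i}{|\mathcal P_i|}\sum_{X\in\mathcal P_i}\mu_X(D)\quad(i\le j),\qquad M_{j+1}=\frac{Z_jc_a}{n}.$$

All these quantities are zero once a pool is empty. Note that $M_0=u$.

Let $X$ have marked history $h_i$ with $i<j$. Each query in $D$ from its marked subtree belongs to the subtree of exactly one child, and that child has history $h_{i+1}$. Condition on the planner's state just before each query of $a_{i+1}$ by the marked node. This gives

$$\mu_X(D)=p_{i+1}\,\mathbb E\sum_{X'}\mu_{X'}(D), \tag{4}$$

where $X'$ ranges over the copies made in one continuation of $X$.

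Therefore, given the past and provided $Z_i>0$,

$$M_{i+1}=\frac{Z_i}{n}(Y_1+\dots+Y_n),$$

where the $Y_l$ are independent and identically distributed with mean $M_i/Z_i$. For $i<j$, the variable $Y_l$ is $p_{i+1}\sum_{X'}\mu_{X'}(D)$ for the $l$-th continuation. It lies in $[0,b_i]$ by Proposition 2, since there are at most $N$ copies. For $i=j$, it is that continuation's contribution to $c_a$, and lies in $[0,b_j]$.

So $(M_i)$ is a martingale. Identity (4) also holds, at levels below $i$, for the expected number of nodes with history $h_i$ in the marked subtree. The same argument therefore gives $\mathbb EZ_i=\nu(h_i)$.

*The filter is accurate.* The conditional variance of $M_{i+1}$ is at most $Z_iM_ib_i/n$. By Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E|M_{i+1}-M_i|\le\mathbb E\sqrt{Z_iM_ib_i/n}\le\sqrt{\nu(h_i)\,u\,b_i/n}.$$

There are at most $H$ increments, so

$$\mathbb E|M_{j+1}-u|\le\sqrt{Hu\,\Lambda(h,a)/n}\le u\sqrt{HR/n}\le\frac{u}{2H}.$$

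For each action $a'$, let $\hat u_{a'}=Z_jc_{a'}/n$. The martingale argument did not use regularity, so $\mathbb E\hat u_{a'}=u(h,a')$. Since $\sqrt x\ge\min(x,u)/\sqrt u$ for $x\ge0$,

$$\mathbb E\sqrt{\hat u_a}\ge\frac{u-\frac12\mathbb E|\hat u_a-u|}{\sqrt u}\ge\sqrt u\Big(1-\frac1{4H}\Big).$$

With the convention $0/0=0$, Cauchy–Schwarz now gives

$$\pi_0(a\mid h)\ge\mathbb E\frac{\hat u_a}{\sum_{a'}\hat u_{a'}}\ge\frac{(\mathbb E\sqrt{\hat u_a})^2}{\mathbb E\sum_{a'}\hat u_{a'}}\ge\Big(1-\frac1{2H}\Big)\frac{u(h,a)}{u(h)}. \tag{5}$$

*Conclusion.* If $h$ is clean and $(h,a)$ is known, then $u(h,a)=\sum_yu(hay)$. Define $q(y\mid h,a)=u(hay)/u(h,a)$ on such edges when $u(h,a)>0$, and let $q=p$ elsewhere.

Take $z\in U\setminus E$ with $\mu(z)>0$. Every edge on the path to $z$, including $z$, is regular and has positive $u$. Telescoping along these edges gives

$$\mu(z)=u(\emptyset)\,q(z)\prod_{(h,a)}\frac{u(h,a)}{u(h)}.$$

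Apply (5), together with $u(\emptyset)\le N$ and $(1-\frac1{2H})^H\ge\frac12$. □

### Amplifying Rare Discoveries

Exploring with $\pi_0$ would cost a number of real samples that grows with $N$. We remove this dependence by improving $\pi_0$ in simulation.

Consider a game played in $p$. It ends with score $1$ when a frontier edge is taken, and with score $\beta$ if depth $H$ is reached first.

**Algorithm 2** Scout$(j,h)$

1. If $j=0$, return Follow$(h)$.
2. Play the game from $h$, choosing every action by a fresh call to Scout$(j-1,\cdot)$.
3. With probability equal to the score, return the first action of that play. Otherwise go back to step 2.

Let $\pi_j$ be the resulting policy. Let $\Phi_j(h)$ and $\Phi_j(h,a)$ be its expected scores from a history and from an edge. By rejection sampling,

$$\pi_{j+1}(a\mid h)=\pi_j(a\mid h)\,\frac{\Phi_j(h,a)}{\Phi_j(h)}. \tag{6}$$

This recursion is the biased-continuation strategy of Berman, Haitner, and Tentes (2018), with a floor of $\beta$ added to the score. The scout is $\pi_k$. Let $\rho=\sum_{z\in U}\pi_k(z)p(z)$ be its probability of reaching the frontier in $p$.

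**Proposition 4.** *A draw from $\pi_k$ takes expected time at most $m^2C^2$ times the time bound for Follow. If $\rho\le\beta$, there is a set $G_0\subseteq U$ with*

$$\operatorname{reach}(G_0)\le\frac\eta2\qquad\text{and}\qquad\sum_{z\in U\setminus G_0}\pi_0(z)p(z)\le\frac1C.$$

*Proof.* A draw from $\pi_{j+1}$ uses at most $1/\beta$ plays in expectation. Each play uses at most $H$ draws from $\pi_j$ and $H$ model samples. So each level multiplies the time bound by at most $2H/\beta=m^2$. Finally, $m^k\le mC$.

Let $G_0=\{z\in U:\pi_0(z)>0,\ \pi_k(z)\le C\pi_0(z)\}$. Outside $G_0$ we have $\pi_0(z)\le\pi_k(z)/C$, so (3) gives the second inequality.

By (6) and Jensen's inequality, $\sum_a\pi_{j+1}(a\mid h)\Phi_j(h,a)\ge\Phi_j(h)$. Backward induction then gives $\Phi_{j+1}\ge\Phi_j$. Hence $\Phi_j(\emptyset)\le\rho+\beta\le2\beta$ for all $j\le k$.

On known edges with clean histories, define

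$$q_j(y\mid h,a)=p(y\mid h,a)\,\frac{\Phi_j(hay)}{\Phi_j(h,a)},$$

and let $q_j=p$ elsewhere. Each $q_j$ is a look-ahead model.

Take $z\in G_0$ with $p(z)>0$. The score at $z$ is $1$, so telescoping along its path gives

$$\frac{\pi_{j+1}(z)}{\pi_j(z)}\cdot\frac{q_j(z)}{p(z)}=\frac1{\Phi_j(\emptyset)}\ge\frac1{2\beta}.$$

Multiply over $j<k$ and use $\pi_k(z)/\pi_0(z)\le C\le m^k$. This yields $\prod_{j<k}\big(q_j(z)/p(z)\big)\ge(2\beta m)^{-k}$. Since $2\beta m=\eta/2$, the inequality of arithmetic and geometric means gives

$$p(z)\le\frac\eta2\cdot\frac1k\sum_{j<k}q_j(z).$$

For any policy $\pi$, multiply by $\pi(z)$, sum over $G_0$, and apply (3) to each $q_j$. □

## Learning with Tree-Search Planners

The agent explores when the scout is likely to find something, and otherwise runs the planner unchanged. It runs the learner with accuracy $\epsilon_T=\beta/(8H)=\eta^2/(256H^2)$ and confidence $\delta/3$.

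**Algorithm 3** KWIK-Scout$(\eta,\xi,\delta)$

At each step $t\ge1$ that is not within an exploration phase:

1. Simulate the scout in $p$ from $s_t$ a total of $\ell_t=\lceil(12/\beta)\ln(6t^2/\delta)\rceil$ times.
2. If at least a fraction $\beta/2$ of these runs reach the frontier, start an *exploration phase*. Follow this scout in the real environment until an unknown edge has been taken or $H$ steps have passed.
3. Otherwise, run the planner afresh on $p$ and take its action.

Update the learner whenever an unknown edge is taken.

Call step $t$ *faithful* if, given everything that happened before its action is drawn, the law of that action is within $\xi$ of a member of $\mathcal D_\eta(s_t)$.

**Theorem 1.** *Take any KWIK learner and any tree-search planner, and let $B=B(\eta^2/(256H^2),\delta/3)$. With probability at least $1-\delta$, all but*

$$J=H\Big\lceil\frac{16}{\beta}\Big(B+4\ln\frac3\delta\Big)\Big\rceil=O\Big(\frac{H^2}{\eta^2}\Big(B+\log\frac2\delta\Big)\Big)$$

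*steps of KWIK-Scout are faithful. The expected computation at step $t$ is*

$$K\tau\cdot\operatorname{poly}(N,H,|A|,1/\eta,1/\xi)\cdot\log(2t/\delta).$$

**Theorem 2.** *Let $\epsilon\in(0,1)$. Run KWIK-Scout with $\xi=\epsilon(1-\gamma)^2/3$ and confidence $\delta\xi/2$, and let $J$ be the corresponding bound of Theorem 1. With probability at least $1-\delta$, the number of steps with $V_t<W_\eta(s_t)-\epsilon$ is*

$$O\Big(\frac{J\log(2/\delta)}{\epsilon(1-\gamma)^2}\Big).$$

Neither count depends on $N$, $K$ or $\tau$. Suppose in particular that $W_\eta\ge V^*-\epsilon$ in the environment at hand, and that $B$, $H$, $K$, $|A|$, $\tau$ and $1/\eta$ are polynomially bounded. Then the agent is PAC-MDP with accuracy $2\epsilon$ and runs in polynomial time. The planner may behave arbitrarily on all inaccurate models.

By (1), the sample-efficiency guarantee of Walsh et al. for SS and FSSS follows as a special case, up to polynomial factors. By (2), the agent can also match UCT's true-simulator value at any budget, with no assumption on UCT's sensitivity. This last use takes $\eta$ proportional to $1/N$, and so makes the sample complexity polynomial in $N$.

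### Proof of Theorem 1

Call the learner *accurate* when all its current distributions are within $\epsilon_T$ of the true ones. The model $p$ may then still be far from $\eta$-accurate, because a policy that is hard to find may reach the frontier with certainty. The first lemma shows that the planner cannot tell.

**Lemma 1.** *If the learner is accurate and $\rho\le\beta$, the law of the planner's action on $p$ is within $\xi$ of a member of $\mathcal D_\eta(s)$.*

*Proof.* Take $q$ and $E$ from Proposition 3 and $G_0$ from Proposition 4. Let

$$G_1=\{z\in U:q(z)>4p(z)/\eta\},\qquad G=G_0\cup G_1.$$

By (3), $\operatorname{reach}(G_1)\le\eta/4$. Hence $\operatorname{reach}(G)\le3\eta/4$.

For $z\in U\setminus(G\cup E)$, Proposition 3 gives $\mu(z)\le(8N/\eta)\,\pi_0(z)p(z)$. Proposition 4 then gives

$$\mu(U\setminus G)\le\frac\xi2+\frac{8N}{\eta C}=\xi.$$

Let $p'$ use the true dynamics on every edge that equals or extends a member of $U\setminus G$, and let $p'=p$ elsewhere. This model does not depend on the coins or samples of the planner's run. Runs on $p$ and $p'$ can be coupled to agree until the first query in $U\setminus G$. Such a query occurs with probability at most $\xi$.

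It remains to show that $p'$ is $\eta$-accurate. Fix a policy, and couple its runs in $p'$ and in the true environment one step at a time. They separate before the frontier with probability at most $H\epsilon_T\le\eta/4$. The run in $p'$ takes an edge of $G$ with probability at most $3\eta/4$. If the runs take an edge of $U\setminus G$ together, they follow the same dynamics from then on. So they differ with probability at most $\eta$. □

**Lemma 2.** *With probability at least $1-\delta$, the learner is always accurate, every step outside the exploration phases has $\rho\le\beta$, and there are at most $J/H$ exploration phases.*

*Proof.* The KWIK guarantee fails with probability at most $\delta/3$.

Say that the test at step $t$ errs if it starts a phase when $\rho<\beta/4$, or fails to start one when $\rho>\beta$. By Chernoff bounds, it errs with conditional probability at most $e^{-\ell_t\beta/12}\le\delta/(6t^2)$. These probabilities sum to less than $\delta/3$.

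Call a phase *sound* if it starts with an accurate learner and $\rho\ge\beta/4$. Coupling the real run with a run in $p$ shows that a sound phase produces an update with conditional probability at least $\beta/4-H\epsilon_T=\beta/8$.

A binomial variable with $J/H$ trials and success probability $\beta/8$ has mean at least $2B+8\ln(3/\delta)$. It is therefore at most $B$ with probability at most $\delta/3$. This also bounds the probability that $J/H$ sound phases occur and the first $J/H$ of them produce at most $B$ updates.

Outside these three failure events, every phase is sound and there are at most $B$ updates. The claims follow. □

The two lemmas show that every step outside the phases is faithful, and that the phases contain at most $J$ steps.

For the running time, a step uses at most $\ell_tH+1$ draws from $\pi_k$ and one further run of the planner. A call to Follow uses at most $Hn$ continuations, each costing $O(N\tau)$ including its copies. By Proposition 4, the expected time is $O(\ell_tH\cdot m^2C^2\cdot Hn\cdot N\tau)$, which has the stated form. □

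### Proof of Theorem 2

Write $W=W_\eta$, which takes values in $[0,1/(1-\gamma)]$. Given everything before the action is drawn, the expectation of $r_t+\gamma W(s_{t+1})$ is at least $W(s_t)-\xi/(1-\gamma)$ on a faithful step. On any step it is at least $W(s_t)-1/(1-\gamma)$.

Let $F$ be the event that more than $J$ steps are unfaithful, so that $\Pr(F)\le\delta\xi/2$. Let $I_t$ indicate that $t$ is one of the first $J$ unfaithful steps, and put $D_t=\mathbb E[\sum_{i\ge0}\gamma^iI_{t+i}\mid\mathcal F_t]$. Summing the one-step inequalities with discounts gives

$$W(s_t)-V_t\le\frac{\xi+\Pr(F\mid\mathcal F_t)}{(1-\gamma)^2}+\frac{D_t}{1-\gamma}.$$

By Doob's maximal inequality, with probability at least $1-\delta/2$ we have $\Pr(F\mid\mathcal F_t)\le\xi$ for all $t$. In that case, $V_t<W(s_t)-\epsilon$ implies $D_t>\epsilon(1-\gamma)/3$. Call a step *flagged* if it satisfies this last inequality.

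Since $\sum_tI_t\le J$ always, $\mathbb E[\sum_{t'\ge t}D_{t'}\mid\mathcal F_t]\le J/(1-\gamma)$ for every $t$. So, from any time on, the conditional expected number of flagged steps is at most $\Gamma=3J/(\epsilon(1-\gamma)^2)$.

Apply Markov's inequality at the start of each successive block of $\lceil2\Gamma\rceil$ flagged steps. The probability of more than $i\lceil2\Gamma\rceil$ flagged steps is at most $2^{-i}$. Take $i=\lceil\log_2(2/\delta)\rceil$. □

### Negative Cases for Stronger Guarantees

One might hope to match $W_0$ for every planner, or to pay only for the $\log K$ bits that a node receives. Both are impossible.

In this subsection, $n$ is a size parameter and $g,f_0,f_1$ are independent uniformly random permutations of $\{0,1\}^n$. The planner, the learner and the agent can evaluate them in the forward direction at unit cost, and have no other direct access to them. The agent knows the code of the planner and the learner.

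**Theorem 3.** *For all large $n$, and in each of the cases*

*(a) $K=1$ and $\eta=0$,*

*(b) $K=2^{n+1}+1$ and $\eta=1/(32H)$,*

*there are a three-action environment with $\gamma=1-1/(4n)$, a learner with $B=1$, and a tree-search planner with $H,N,\tau=\operatorname{poly}(n)$, such that $W_\eta\ge1/3$ at every state. Yet every agent that makes at most $2^{n/8}$ evaluations per step in expectation has $V_t<1/6$ on at least $2^{n/8}$ steps, with probability $1-o(1)$ over the permutations and the run.*

*Proof.* **The environment.** The actions are $0$, $1$ and $*$. The agent starts at an empty keypad, where actions $0$ and $1$ type bits. After $n$ bits the keypad clears, and it pays $1$ if $g$ maps the typed string to $0^n$. There are no other rewards. Call $w=g^{-1}(0^n)$ the password.

From any keypad state, $*$ enters a corridor of $n$ gates. Failing a gate, or choosing $*$ in the corridor, returns the agent to the empty keypad. Behind the last gate is a vault. Every action there leads to a state that displays $w$, and from there to the empty keypad.

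- In case (a), a gate is a single state, and either bit passes it with probability $1/2$.
- In case (b), the agent types a *commitment* $c\in\{0,1\}^n$. The step that completes $c$ reveals a fair coin $e$. The agent then types $x\in\{0,1\}^n$, and passes if $f_e(x)=c$.

The learner simulates everything exactly, except that it answers $\perp$ at the vault until it has been updated there once.

**The planner.** Away from the keypad it outputs $*$. At the keypad it makes $n$ independent attempts to simulate a passage through the corridor, and checks any displayed string with $g$. If it finds $w$, it outputs the bit of $w$ at the current position. Otherwise it outputs $0$.

In case (a), an attempt queries each gate up to $n$ times, until it passes. No arguments are needed. With $H=n+2$, an attempt fails with probability at most $n2^{-n}\le1/2$.

In case (b), take $H=2n^2+2$. The first node of each gate draws $(e,x)$ uniformly, and this pair is passed down through the gate as an argument. The attempt types $c=f_e(x)$, repeats the last query up to $n$ times until the coin shows $e$, and types $x$. Every other step is queried once. The attempt aborts if it does not obtain an intended outcome.

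The intended trajectory has exactly the true law of an inefficient policy: the one that types a uniform $c$ and answers with $f_e^{-1}(c)$. Fix an $\eta$-accurate model, and let $\Delta_i$ be its distance from the true dynamics at the $i$-th intended edge. Under that policy, the laws of the $i$-th edge in the two models are within $\eta$, and so are the laws of the history that follows it. The triangle inequality gives $\mathbb E\Delta_i\le2\eta$.

Given the intended trajectory, a single-query step aborts with probability at most $\Delta_i$. A coin step aborts with probability at most $(3/4)^n+4\Delta_i$. So an attempt fails with probability at most $n(3/4)^n+8H\eta\le1/2$.

In both cases the planner outputs each bit of $w$ with probability at least $1-2^{-n}$. From any state it reaches the empty keypad within $n$ steps. Hence $W_\eta\ge\gamma^{2n}(1-n2^{-n})\ge1/3$.

**The agent.** Let $L=\lceil2^{n/8}\rceil$ and $Q=\lceil2^{n/3}\rceil$. Consider the first $3L$ steps, stopping early if the vault is reached, and sample the permutations lazily. By Markov's inequality, the agent, its learner and the environment together make more than $Q$ evaluations with probability $O(2^{-n/12})$.

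Among the first $Q$ evaluations, call a new one a *collision* if either of the following holds:

- it evaluates $g$ and returns $0^n$;
- it evaluates $f_e$ and returns the current commitment or a value already returned by $f_{1-e}$.

Some collision occurs with probability at most $Q(Q+1)/(2^n-Q)=O(2^{-n/3})$. Without a collision, the agent earns no reward before reaching the vault.

In case (b), without a collision, a completed commitment has a known preimage under at most one of $f_0$ and $f_1$. The gate can then be passed only if the fresh coin names that permutation. So in both cases, reaching the vault requires winning $n$ consecutive fair coin tosses. Within $3L$ steps this has probability at most $3L2^{-n}$.

Thus a reward occurs in the first $3L$ steps with probability $O(2^{-n/12})$. For $t\le2L$,

$$\mathbb EV_t\le4n\big(O(2^{-n/12})+\gamma^L\big)=o(1).$$

By Markov's inequality, with probability $1-o(1)$ at most $L$ of these $2L$ steps have $V_t\ge1/6$. □

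In case (b), the sample complexity or the computation must therefore be $K^{\Omega(1)}$. The dependence on $K$ in Theorem 1 is optimal up to the exponent.

## Related Work and Conclusions

The closest result is that of Walsh, Goschin, and Littman (2010), which needs a near-optimal planner. Kearns and Koller (1999) allow an approximate planner, but require its approximation guarantee on the models that their agent constructs. Later oracle-efficient algorithms also assume that planning problems posed by the algorithm can be solved (Song and Sun 2021; Amortila, Foster, and Krishnamurthy 2024; Hu, Qian, and Simchi-Levi 2026). Our agent uses no planning or regression oracle beyond the given search and learner. Its explicit choice between exploring and exploiting follows Kearns and Singh (2002).

Sample-based planners have since improved in the worst case (Beck et al. 2023) and on easy instances (Grill, Valko, and Munos 2016; Jonsson et al. 2020), though exponential lower bounds persist even for smooth dynamics (Belomestny 2026). That work assumes the true simulator. Foster, Mhammedi, and Rohatgi (2025) obtain a separation of costs similar to ours for linear softmax policies: the coverage of a given base policy governs the running time but not the sample complexity. Their multi-step algorithm uses linear value functions and resets. In our setting, the base policy has to be extracted from the planner and there are no resets.

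Several of our tools are borrowed. The martingale decomposition in Proposition 3 is standard for particle filters (Del Moral 2004). The update (6) is reward-weighted policy improvement (Dayan and Hinton 1997). Its implementation by random continuation is due to Haitner and Omri (2011), and its recursive form and product-of-values analysis are due to Berman, Haitner, and Tentes (2018). We add the filter over planner snapshots, the bound that makes that filter efficient, and the certificate of low reach at polynomial cost.

The planner in Theorem 3(b) is the rewinding simulator of a zero-knowledge proof (Goldwasser, Micali, and Rackoff 1989), built on claw-free permutations (Goldwasser, Micali, and Rivest 1988). Rohatgi and Foster (2025) give a different computational separation between reset access and online access.

We have shown that, for KWIK-learnable dynamics, learning to act as well as a tree search is at most polynomially harder than running that search on an accurate model. Two questions remain. The overhead has high degree, about $N^5$ planner runs per step, and we have not tried to make the algorithm practical. Also, Theorem 3 rules out unrestricted communication between nodes, but leaves open whether particular forms of sharing, such as UCT's transposition table, can be accommodated.

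## References

Amortila, P.; Foster, D. J.; and Krishnamurthy, A. 2024. Scalable online exploration via coverability. arXiv:2403.06571.

Beck, C.; Jentzen, A.; Kleinberg, K.; and Kruse, T. 2023. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

Belomestny, D. 2026. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

Berman, I.; Haitner, I.; and Tentes, A. 2018. Coin flipping of any constant bias implies one-way functions. *Journal of the ACM* 65(3).

Dayan, P., and Hinton, G. E. 1997. Using expectation-maximization for reinforcement learning. *Neural Computation* 9(2).

Del Moral, P. 2004. *Feynman-Kac Formulae*. Springer.

Foster, D. J.; Mhammedi, Z.; and Rohatgi, D. 2025. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. In *COLT*.

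Goldwasser, S.; Micali, S.; and Rackoff, C. 1989. The knowledge complexity of interactive proof systems. *SIAM Journal on Computing* 18(1).

Goldwasser, S.; Micali, S.; and Rivest, R. L. 1988. A digital signature scheme secure against adaptive chosen-message attacks. *SIAM Journal on Computing* 17(2).

Grill, J.-B.; Valko, M.; and Munos, R. 2016. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In *NeurIPS*.

Haitner, I., and Omri, E. 2011. Coin flipping with constant bias implies one-way functions. In *FOCS*.

Hu, H.; Qian, J.; and Simchi-Levi, D. 2026. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393.

Jin, C.; Krishnamurthy, A.; Simchowitz, M.; and Yu, T. 2020. Reward-free exploration for reinforcement learning. In *ICML*.

Jonsson, A.; Kaufmann, E.; Ménard, P.; Darwiche Domingues, O.; Leurent, E.; and Valko, M. 2020. Planning in Markov decision processes with gap-dependent sample complexity. In *NeurIPS*.

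Kearns, M., and Koller, D. 1999. Efficient reinforcement learning in factored MDPs. In *IJCAI*.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.

Kocsis, L., and Szepesvári, C. 2006. Bandit based Monte-Carlo planning. In *ECML*.

Li, L.; Littman, M. L.; and Walsh, T. J. 2008. Knows what it knows: A framework for self-aware learning. In *ICML*.

Rohatgi, D., and Foster, D. J. 2025. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.

Schrittwieser, J., et al. 2020. Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature* 588.

Song, Y., and Sun, W. 2021. PC-MLP: Model-based reinforcement learning with policy cover guided exploration. In *ICML*.

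Strehl, A. L.; Li, L.; and Littman, M. L. 2009. Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research* 10.

Walsh, T. J.; Goschin, S.; and Littman, M. L. 2010. Integrating sample-based planning and model-based reinforcement learning. In *AAAI*.
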